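# Feedback as Intervention: Identifiability and Uniform Consistency in Latent Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery with latent variables seeks to learn how unmeasured quantities influence each other from the indicators they cause. Sometimes the indicators also act back on their latent causes. Such cyclic clusters have been treated as an obstacle to learning the latent structure. This paper asks how much of that structure the feedback itself reveals.

Section 2 shows that the covariance formula that conditions on an ordinary latent *intervenes* on a latent with feedback. Section 3 shows that if every cluster has feedback and four indicators per latent, then every edge of an arbitrary latent graph, cyclic or not, can be read from the inverse of one cross-covariance matrix. Neither faithfulness of the latent graph nor non-Gaussianity is needed, and the resulting estimator is uniformly consistent in high dimensions. Section 4 gives the exact equivalence class when only some clusters have feedback. Section 5 determines which latent DAGs remain identifiable with three indicators.

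## 1 Introduction

Indicators are usually modeled as effects of a latent variable and causes of nothing. This can fail: insomnia is used to measure depression, and may also deepen it. Wang [19] studied clusters with such cycles. The algorithm given there orders the acyclic clusters using non-Gaussian noise, and then places each cyclic cluster relative to them. Two cyclic clusters that the acyclic ones do not separate are left unordered [19, §3.7.1].

We show that cyclic clusters are in fact the most informative ones. The measurement errors of such a cluster flow into its latent and perturb it as a randomized experiment would.

### 1.1 Background

#### The model

There are $q$ clusters. Cluster $j$ has a vector $L_j$ of $m_j$ latents and a vector $X_j$ of indicators:

$$X_j=A_jL_j+\epsilon_j,\qquad L_j=\sum_k C_{jk}L_k+B_jX_j+\eta_j .$$

All variables are centered. The vector $\epsilon$ has a positive diagonal covariance $D$ and is uncorrelated with $\eta$, whose covariance is positive definite. Cluster $j$ is **cyclic** if $B_j\neq0$, and $F$ denotes the set of cyclic clusters. The **latent graph** $G$ has an edge $k\to j$ if $k\ne j$ and $C_{jk}\neq0$. A pair $j\neq k$ is **confounded** if $\operatorname{Cov}(\eta_j,\eta_k)\ne0$. The clusters are taken as known until Section 5.2.

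Put $R_j=\mathrm{Id}-C_{jj}-B_jA_j$. Substituting for $X_j$ gives

$$L_j=\sum_{k\ne j}\Lambda_{jk}L_k+\xi_j,\qquad \Lambda_{jk}=R_j^{-1}C_{jk},\qquad \xi_j=R_j^{-1}(B_j\epsilon_j+\eta_j).$$

We set $\Lambda_{jj}=0$ and write

$$K=\mathrm{Id}-\Lambda,\quad T=K^{-1},\quad \Psi=\operatorname{Cov}(\xi),\quad \Phi=\operatorname{Cov}(L)=T\Psi T^\top,\quad \Sigma=\operatorname{Cov}(X).$$

Feedback enters through $U_j=\operatorname{Cov}(\epsilon_j,\xi_j)=D_jB_j^\top R_j^{-\top}$. Let $W_j=[A_j\ \ U_j]$ for $j\in F$, and $W_j=A_j$ otherwise. When $m_j=1$ we take $C_{jj}=0$ and write $a_j,b_j,u_j,\lambda_{jk}$ and $\psi_j=\Psi_{jj}$.

**Solvability Assumption:** Each $R_j$ is invertible, and so is each principal submatrix of $K$ made of whole blocks.

This says that the equations still have a unique solution after interventions. The condition on $K$ is automatic when $G$ is a DAG. We assume solvability throughout, and the next assumption in Sections 2–4.

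**Split-Half Assumption:** Each cluster contains disjoint sets of indicators $I_j,J_j$ such that the corresponding row submatrices $P_j,Q_j$ of $W_j$ are square and invertible.

A cyclic cluster thus needs $4m_j$ indicators. For $m_j=1$, nonzero loadings and exactly one feedback edge from each half suffice. The assumption says nothing about edges between clusters.

#### Earlier approaches

Without feedback, covariance methods recover a latent DAG up to Markov equivalence, assuming faithfulness [9, 14]. Zhang, Chen and Moustaki [21] show that this is the limit in Gaussian models with an identified measurement structure. Gaussian cyclic graphs have nontrivial equivalence classes even when fully observed [7]. Non-Gaussian noise gives more [20], and Dai et al. [6] characterize equivalence in that setting with arbitrary latents and cycles.

Rank constraints survive certain cycles [15, 19], and tetrad tests can distinguish indicators that are causes from indicators that are effects [4]. Indicators have long served as instruments for estimating a given latent graph [3]. Experiments, or an external instrument for each variable, are known to identify linear cyclic models; see [10]. To our knowledge, feedback from indicators has not been used in place of such experiments.

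Uniformly consistent causal inference is impossible under faithfulness alone [13]. The standard remedies are Strong Faithfulness [11] and $k$-Triangle-Faithfulness [16, 19], the second of which allows the answer "can't tell."

### 1.2 Overview

Section 2 proves the intervention formula. Section 3 treats models in which every cluster is cyclic, and Section 4 treats mixtures of cyclic and acyclic clusters. Section 5 examines the number of indicators. The longer supporting proofs are in the Appendix.

## 2 Conditioning on a Cyclic Cluster

Let $A$ and $U$ be the block diagonal matrices with blocks $A_j$ and $U_j$.

**Lemma 2.1.** *We have $\Sigma=D+[A\ \ U]\,\Gamma\,[A\ \ U]^\top$, where*

$$\Gamma=\begin{pmatrix}\Phi&T\\T^\top&0\end{pmatrix},\qquad N:=\Gamma^{-1}=\begin{pmatrix}0&K^\top\\K&-\Psi\end{pmatrix}.$$

*Proof.* Expand the covariance of $X=AL+\epsilon$ using $\operatorname{Cov}(L,\epsilon)=TU^\top$. The identities $TK=\mathrm{Id}$ and $\Phi K^\top=T\Psi$ give $\Gamma N=\mathrm{Id}$. ∎

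Up to signs and ordering, $N$ is the matrix of the doubled graph used to prove trek separation [17]. Feedback makes both copies of each latent visible. Each cluster has two groups of coordinates in $\Gamma$ and $N$, and $\Gamma_{jk},N_{jk}$ denote blocks containing both groups. For $j\neq k$,

$$N_{jk}=-\begin{pmatrix}0&\Lambda_{kj}^\top\\ \Lambda_{jk}&\Psi_{jk}\end{pmatrix},\qquad N_{kk}^{-1}=\begin{pmatrix}\Psi_{kk}&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix}.\tag{1}$$

For a set $S$ of clusters, let $I_S,J_S$ be the unions of their halves, and let $Y$ be the indicators of the other clusters. Define

$$\Sigma^S=\Sigma_{YY}-\Sigma_{YJ_S}\,\Sigma_{I_SJ_S}^{-1}\,\Sigma_{I_SY}.$$

Without feedback, this is the familiar device for conditioning on a latent through two sets of proxies (compare [1, 12]). With feedback it has a different meaning.

**Theorem 2.2.** *The matrix $\Sigma_{I_SJ_S}$ is invertible. The matrix $\Sigma^S$ is the partial covariance of $Y$ given $L_{S\setminus F}$ in the model obtained by intervening to hold $L_{S\cap F}$ constant. In particular, if $S\subseteq F$, then*

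$$\Sigma^S=\operatorname{Cov}\big(Y\mid do(L_S)\big).$$

*Cycles and confounding among the latents are allowed.*

*Proof.* Let $\hat S$ consist of both coordinate groups of the clusters in $S\cap F$ and the first group of those in $S\setminus F$. Let $V$ be the rows of $[A\ \ U]$ belonging to $Y$. Since $I_S,J_S,Y$ are disjoint, $D$ does not enter their cross-covariances. With $P_S,Q_S$ block diagonal, Lemma 2.1 gives

$$\Sigma_{I_SJ_S}=P_S\Gamma_{\hat S\hat S}Q_S^\top,\quad \Sigma_{YJ_S}=V\Gamma_{\cdot\hat S}Q_S^\top,\quad \Sigma_{I_SY}=P_S\Gamma_{\hat S\cdot}V^\top .$$

The factors $P_S,Q_S$ cancel in $\Sigma^S$. It remains to take the Schur complement of $\Gamma_{\hat S\hat S}$ in $\Gamma$, which we do in two steps.

First eliminate the coordinates of $S\cap F$. Deleting these coordinates from $N$ leaves the matrix $N$ of the model with those clusters deleted, which is invertible by solvability. By the block inversion formula, the pivot block of $\Gamma$ is invertible and its Schur complement is the matrix $\Gamma^\circ$ of the deleted model. Up to means, the deleted model describes the other clusters after the intervention.

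Next eliminate the first groups of $S\setminus F$. The pivot is $\operatorname{Cov}(L_{S\setminus F})$ in the deleted model, which is positive definite. The corresponding columns of $V\Gamma^\circ$ are $\operatorname{Cov}(Y,L_{S\setminus F})$. This step is therefore linear regression on $L_{S\setminus F}$. Both pivots are invertible, so $\Gamma_{\hat S\hat S}$ is too. ∎

***Example.*** Take two clusters, each with $a=(1,1,1,1)$, $b=(1,0,1,0)/3$, $D=\mathrm{Id}$ and $\operatorname{Var}\eta=1/9$. Use the halves $\{1,2\},\{3,4\}$, and let $L_1\to L_2$ with $\lambda_{21}=1$. Then

$$\Sigma_{I_1J_1}=\begin{pmatrix}5&4\\4&3\end{pmatrix},\quad \Sigma_{I_2J_2}=\begin{pmatrix}8&7\\7&6\end{pmatrix},\quad \Sigma_{12}=(4,3,4,3)^\top(1,1,1,1).$$

With $S=\{1\}$, the formula lowers the variance of each indicator of $L_2$ by $3$. With $S=\{2\}$, it changes nothing. The covariance matrix thus orients a single edge between two Gaussian latents.

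## 3 Learning the Latent Graph without Faithfulness

In this section every cluster is cyclic. Let $I,J$ be the unions of all the halves, and put $H=(\Sigma_{IJ})^{-1}$. Write $H_{jk}$ for the block with rows $J_j$ and columns $I_k$. For $j\neq k$, define

$$E_{jk}=H_{jk}H_{kk}^{-1}H_{kj}.$$

### 3.1 Identifying the edges

**Theorem 3.1.** *Let $G$ be any directed graph, and let $j\neq k$.*

1. *If the pair $j,k$ is not confounded, then at every parameter value, $k\to j$ is in $G$ if and only if $E_{jk}\neq0$.*
2. *If the pair is confounded, $E_{jk}\ne0$ still implies $k\to j$. The converse holds for almost all parameter values.*
3. *If $j,k$ are nonadjacent, they are confounded if and only if $H_{jk}\neq0$.*

*Proof.* We have $\Sigma_{IJ}=P\Gamma Q^\top$ with $P,Q$ block diagonal, so $H_{jk}=Q_j^{-\top}N_{jk}P_k^{-1}$. By (1), $H_{kk}$ is invertible and statement 3 holds. Multiplying the blocks in (1) gives

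$$Q_j^\top E_{jk}P_j=\begin{pmatrix}0&(\Lambda_{jk}\Lambda_{kj})^\top\\[2pt] \Lambda_{jk}\Lambda_{kj}&\ \Lambda_{jk}\Psi_{kk}\Lambda_{jk}^\top+\Psi_{jk}\Lambda_{jk}^\top+\Lambda_{jk}\Psi_{kj}\end{pmatrix}.\tag{2}$$

This vanishes if $\Lambda_{jk}=0$. If $\Psi_{jk}=0$ and $\Lambda_{jk}\neq0$, the lower right block is nonzero because $\Psi_{kk}$ is positive definite. This proves statement 1. It also shows that, when $k\to j$ is present, that block is a rational function of the parameters that is not identically zero. This proves statement 2. ∎

So if no adjacent pair is confounded, $\Sigma$ determines all edges and all confounding, at every parameter value. Paths may cancel exactly without affecting the test.

***Example.*** Wang [19, §3.6] considers blocks $\{L_1,L_2\}$ and $\{L_3,L_4\}$ joined by $L_2\to L_4$ and $L_3\to L_1$. The test given there for this cycle between blocks uses non-Gaussian noise and a third, causally earlier cluster. If the two clusters are cyclic and have split halves, Theorem 3.1 finds both directions from their covariance alone.

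### 3.2 Uniform consistency

Suppose now that all $m_j=1$, the noise is Gaussian, and no pair is confounded. Let $\mathcal P(\kappa)$ be the class of such models, with any $q\ge2$ and any directed graph, in which:

- every indicator has variance at most $\kappa$;
- the operator norms of $P_j^{\pm1}$ and $Q_j^{\pm1}$ are at most $\kappa$, and $\kappa^{-1}\le\psi_j\le\kappa$;
- $\sum_k(|\lambda_{jk}|+|\lambda_{kj}|)\le\kappa$ for every $j$.

The second condition keeps the feedback from degenerating. No latent edge or partial correlation is bounded away from zero.

> **Algorithm 1: Split-Half Inversion**
>
> **Input:** the sample cross-covariance $\hat\Sigma_{IJ}$ from $n$ i.i.d. observations, and thresholds $\tau,t$.
>
> 1. Let column $i$ of $\hat H$ minimize $\|h\|_1$ subject to $\|\hat\Sigma_{IJ}h-e_i\|_\infty\le\tau$.
> 2. For $j\ne k$, set $\hat s_{jk}=\|\hat H_{jk}\hat H_{kk}^{-1}\hat H_{kj}\|\big/\big(\|\hat H_{jk}\|+\|\hat H_{kj}\|\big)$, with $0/0=0$.
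> 3. Return the edges $k\to j$ with $\hat s_{jk}>t$. If a step is undefined, return no edges.

Step 1 is the CLIME linear program [5], applied to a nonsymmetric matrix. The algorithm runs in polynomial time.

**Theorem 3.2.** *There are positive constants $c_0,\dots,c_3$, depending only on $\kappa$, with the following property. Let $0<\alpha<1/2$ and $\delta=\sqrt{\log(q/\alpha)/n}\le c_0$. Set $\tau=c_1\delta$ and $t=c_2\delta$. For every model in $\mathcal P(\kappa)$, with probability at least $1-\alpha$:*

- *every edge returned is in $G$, with the direction returned;*
- *every edge with $|\lambda_{jk}|\ge c_3\delta$ is returned.*

*Proof.* Let $s_{jk}$ be the population version of $\hat s_{jk}$. Up to factors depending only on $\kappa$, equation (1) gives $\|H_{jk}\|\asymp\|H_{kj}\|\asymp|\lambda_{jk}|+|\lambda_{kj}|$. Equation (2) gives $\|E_{jk}\|\asymp|\lambda_{jk}|(|\lambda_{jk}|+|\lambda_{kj}|)$. Hence $s_{jk}\asymp|\lambda_{jk}|$. We use the following lemma, proved in the Appendix.

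**Lemma 3.3.** *For suitable $c_0,c_1,c_2$, we have $\max_{j\neq k}|\hat s_{jk}-s_{jk}|\le c_2\delta$ with probability at least $1-\alpha$.*

On this event, an absent edge has $\hat s_{jk}\le t$. Choose $c_3$ so that $|\lambda_{jk}|\ge c_3\delta$ implies $s_{jk}>2c_2\delta$. Such an edge has $\hat s_{jk}>t$. ∎

As in [16], missing a very weak edge is not counted as an error. Unlike there, the algorithm never answers "can't tell," and the graph may have cycles.

## 4 Equivalence with Both Cyclic and Acyclic Clusters

Now let all $m_j=1$, let $G$ be a DAG without confounding, and let $F$ be arbitrary. Fix the halves. Write $\mathcal M(G,F)$ for the set of covariance matrices obtained when $\Lambda$ is supported on $G$, zero coefficients being allowed.

**Theorem 4.1.** *$\mathcal M(G,F)=\mathcal M(G',F)$ if and only if $G$ and $G'$ have the same adjacencies, the same unshielded colliders, and the same direction on every edge touching $F$. For almost all parameter values, these features are given by three rules:*

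1. *$j,k$ are nonadjacent if and only if $\Sigma^S_{jk}=0$ for some $S$ containing neither.*
2. *If $j-l-k$ is unshielded, $l\notin F$ and $\Sigma^S_{jk}=0$, then $l$ is a collider if and only if $l\notin S$.*
3. *If $l\in F$ is adjacent to $k$, then $l\to k$ if and only if $\Sigma^{\{l\}}_{kk}\ne\Sigma_{kk}$.*

*Proof.* We use Theorem 2.2 throughout. Suppose $j,k$ are nonadjacent, labeled so that $j$ is not a descendant of $k$. Take $S=Pa(k)$. After intervention and regression, the residual of $X_k$ is $a_k\xi_k+\epsilon_k$. This is uncorrelated with $X_j$, so $\Sigma^S_{jk}=0$. Similarly, if $k\to l$ with $l\in F$, intervening on $L_l$ leaves $X_k$ unchanged.

The other claims in the rules say that certain rational functions are nonzero almost everywhere. One witness suffices for each, and we obtain it by setting all unmentioned edges to zero.

- For an edge $j\to k$, we get $\Sigma^S_{jk}=\lambda_{kj}(\psi_ja_j+u_j)a_k^\top\neq0$.
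- For a noncollider $l\notin S$, we get $\Sigma^S_{jk}=\Sigma_{jk}\ne0$.
- For a collider $l\in S\setminus F$, we get $\Sigma^S_{jk}=-\operatorname{Cov}(X_j,L_l)\operatorname{Cov}(L_l,X_k)/\operatorname{Var}(L_l)\neq0$.
- For $l\to k$ with $l\in F$, we get $\Sigma_{kk}-\Sigma^{\{l\}}_{kk}=\lambda_{kl}^2\psi_la_ka_k^\top\neq0$.

This proves the rules. Rule 3 also settles the colliders in $F$. Equal models satisfy the same identities, so the stated graphical conditions are necessary.

For sufficiency, we may take the noise to be Gaussian. Form $G^+$ by adding each coordinate of $\epsilon_j$, for $j\in F$, as a new parent of $L_j$. The conditions imply that $G^+$ and $G'^+$ have the same adjacencies and unshielded colliders, so they are Markov equivalent [18]. The joint law of $(\epsilon_F,L)$ therefore also factorizes along $G'^+$. Regressing each latent on its parents there gives a linear model with independent noise. For $j\in F$ the parents are unchanged, so the equation and its feedback coefficients are unchanged. The law of $X=AL+\epsilon$ is the same. The reverse inclusion follows by symmetry. ∎

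This is the equivalence class one would obtain from observational data together with a separate experiment on each latent in $F$ [8].

***Example.*** Consider the chain $L_2\to L_1\to L_3$ with feedback only at $L_1$, as in [19, §3.5.2], and give $L_1$ a fourth indicator. The chain is Markov equivalent to its reverse and to the fork. Both edges touch $F$, so the covariance matrix generically distinguishes all three.

## 5 The Number of Indicators

In this section all $m_j=1$. We call a model **nondegenerate** if any two rows of $[a_j\ \ u_j]$ are linearly independent for every $j\in F$.

### 5.1 Three indicators

Three is the smallest number of indicators allowed for a cyclic cluster in [19], and it is too few for split halves. Suppose that every cluster is cyclic with exactly three indicators, that $G$ is a DAG, and that there is no confounding.

We call $G$ **generically identifiable** if, for almost all of its parameter values, every nondegenerate model of this kind with the same $\Sigma$ has graph $G$. An edge $s\to t$ is **pendant** if $s$ has no parent and $t$ has no neighbor other than $s$.

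**Theorem 5.1.** *With three indicators per latent, $G$ is generically identifiable if and only if it has no pendant edge.*

In particular, the number four in Theorem 3.1 cannot be lowered.

Call a vertex a *source* if it has children but no parents, a *sink* if it has parents but no children, and *interior* if it has both. In a DAG $T_{jj}=1$, so for $j\ne k$ Lemma 2.1 reads

$$\Sigma_{jk}=(\Phi_{jk}a_j+T_{kj}u_j)a_k^\top+T_{jk}a_ju_k^\top,\qquad M_j:=\Sigma_{jj}-D_j=\Phi_{jj}a_ja_j^\top+a_ju_j^\top+u_ja_j^\top.\tag{3}$$

The next two lemmas are proved in the Appendix.

**Lemma 5.2.** *Two nondegenerate models with the same $\Sigma$ have the same isolated vertices and the same interior vertices. For interior $j$, they have the same $M_j$ and, for each $k\neq j$, the same*

$$\Delta_{jk}:=T_{kj}(2\Phi_{jk}-\Phi_{jj}T_{kj})\,a_ka_k^\top .$$

**Lemma 5.3.** *If $s\to t$ is pendant, then on a nonempty open set of parameters, $\Sigma$ also arises from a nondegenerate model on the graph with $s$ and $t$ exchanged.*

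*Proof of Theorem 5.1.* Lemma 5.3 gives necessity. For sufficiency, take a nondegenerate parameter value on $G$ with all edge coefficients nonzero and two further properties:

- (a) $\Delta_{jk}\ne0$ whenever $k$ is a descendant of $j$.
- (b) $\Sigma_{tt'}\neq0$ whenever $t,t'$ are sinks with a common parent.

Almost all values qualify. For a witness, keep only one directed path in (a), and only the two edges in (b). Let primes denote any other nondegenerate model with the same $\Sigma$, and let $G'$ be the support of $\Lambda'$.

*Step 1: interior vertices.* Let $j$ be interior. The vector of covariances between $L'_j$ and its parents is a nonzero coefficient vector times a positive definite matrix. So some $G'$-parent $k$ has $\Phi'_{jk}\neq0$. Since $T'_{kj}=0$, equation (3) shows that $\Sigma_{jk}$ is nonzero, with column space spanned by $a_j'$.

Also $\Delta_{jk}=0$, so by (a), $k$ is not a $G$-descendant of $j$. The column space of $\Sigma_{jk}$ therefore lies in the span of $a_j$. Rescale $L'_j$ so that $a'_j=a_j$.

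Choose $z$ with $z^\top a_j=0$ and $z^\top u_j=1$. Then $z^\top M_j=a_j^\top$, which forces $z^\top u_j'=1$. Computing $z^\top\Sigma_{jk}$ in both models gives

$$T_{kj}a_k=T'_{kj}a'_k\qquad\text{for all interior } j\text{ and all }k.\tag{4}$$

*Step 2: sources and sinks.* Two facts hold in either model.

First, for a source $s$ and $k\neq s$,

$$\Sigma_{sk}=T_{ks}v_sa_k^\top,\qquad v_s=\psi_sa_s+u_s\neq0.\tag{5}$$

In particular, distinct sources have uncorrelated clusters.

Second, suppose a sink $t$ has $T_{tj}=0$ for all interior $j$. Then its parents are all sources, since otherwise its last interior parent $j$ in a topological order would have $T_{tj}=\lambda_{tj}\neq0$. By (5), a source $s$ is then a parent of $t$ exactly when $\Sigma_{st}\neq0$.

Let $\mathcal S$ be the set of $G$-sources that are $G'$-sinks, and $\mathcal T$ the set of $G$-sinks that are $G'$-sources. By (4), the second fact applies in $G$ to each $t\in\mathcal T$. The $G$-parents of $t$ are thus $G$-sources correlated with $t$. They cannot be $G'$-sources, so they lie in $\mathcal S$. Symmetrically, the $G'$-parents of each $s\in\mathcal S$ lie in $\mathcal T$. For $s\in\mathcal S$ and $t\in\mathcal T$,

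$$s\to t\text{ in }G\iff\Sigma_{st}\neq0\iff t\to s\text{ in }G'.$$

Members of $\mathcal T$ are uncorrelated, so by (b), each $s\in\mathcal S$ has only one $G'$-parent. Suppose some $t\in\mathcal T$ had two $G$-parents. Both would have $t$ as their only $G'$-parent and so would be correlated, which is impossible for $G$-sources. Hence each $t\in\mathcal T$ is the end of a pendant edge. There are none, so $\mathcal T=\mathcal S=\emptyset$. The two models have the same sources and sinks.

*Step 3: the graph.* A source $s$ has $T_{ks}\neq0$ for its first child $k$ in a topological order. By (5), we can rescale $L'_s$ so that $v'_s=v_s$, and then (4) also holds for $j=s$ and all $k\neq s$.

A sink $t$ has $T_{tj}\neq0$ for its last parent $j$. By (4), we can rescale $L'_t$ so that $a'_t=a_t$.

Now $T_{kj}=T'_{kj}$ whenever $j$ has a child and $k$ has a parent. All other off-diagonal entries vanish in both models. Thus $T=T'$, so $\Lambda=\Lambda'$ and $G=G'$. ∎

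### 5.2 Finding the clusters

With five indicators, the clusters need not be known in advance. The proof in the Appendix adapts a classical argument from factor analysis [1, 2].

**Proposition 5.4.** *Consider nondegenerate models, with any latent graph and any confounding, in which each cyclic cluster has at least five indicators and each other cluster has at least three, with nonzero loadings. Within this class, $\Sigma$ determines the clusters and the set $F$.*

## 6 Conclusion

### 6.1 Summary

A cyclic cluster with split halves makes the covariance under an intervention on its latents computable from observational data. If every cluster is cyclic, an unconfounded latent graph is identified at every admissible parameter value and can be learned uniformly without faithfulness. If only some are cyclic, a latent DAG is identified up to an interventional Markov equivalence class. With three indicators and feedback in every cluster, pendant edges are the only obstruction to generic identification of a DAG.

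### 6.2 Future Work

Our results assume linear equations, and that an indicator acts only on the latents of its own cluster. They do not recover latents that have no indicators of their own, which the hierarchical model of [19] permits. The three-indicator problem with a mixture of cyclic and acyclic clusters also remains open.

## Appendix

### A.1 Proof of Lemma 3.3

All constants depend only on $\kappa$. The entries of $\hat\Sigma_{IJ}$ are averages of products of Gaussians with bounded variance. By Bernstein's inequality and a union bound over the $4q^2$ entries, every entry is within $c\delta$ of its mean with probability at least $1-\alpha$. We work on this event.

By (1), the rows and columns of $H$ have $\ell_1$ norm at most a constant $\rho$. Take $c_1=c\rho$. Each column $h$ of $H$ is then feasible, so its estimate satisfies $\|\hat h\|_1\le\rho$. It follows that $\|\Sigma_{IJ}(\hat h-h)\|_\infty\le2\tau$. Multiplying by $H$ gives $\|\hat h-h\|_\infty\le2\rho\tau$.

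Thus every $2\times2$ block of $H$ is estimated within $O(\delta)$. The matrices $H_{kk}^{-1}$ are bounded by (1), so for small $c_0$ they too are estimated within $O(\delta)$.

It remains to show that $f(\mathsf A,\mathsf Z,\mathsf B)=\|\mathsf{AZB}\|/(\|\mathsf A\|+\|\mathsf B\|)$ is Lipschitz on bounded sets. This is clear in $\mathsf Z$. Fix $\mathsf Z$ and take two pairs $(\mathsf A,\mathsf B)$, $(\mathsf A',\mathsf B')$, with numerators $g,g'$ and denominators $r\ge r'$. Put $d=\|\mathsf A-\mathsf A'\|+\|\mathsf B-\mathsf B'\|$. Then

$$|g-g'|\le\|\mathsf Z\|rd,\qquad g'\le\|\mathsf Z\|r'^2,\qquad r-r'\le d .$$

Hence the two values of $f$ differ by at most $2\|\mathsf Z\|d$, including when $r'=0$. ∎

### A.2 Proof of Lemma 5.2

Write $-j$ for all clusters other than $j$. Each $W_k$ has full column rank, so $\Sigma_{j,-j}$ has the same rank as $\Gamma_{j,-j}$. Moreover,

$$\Gamma_{jj}N_{j,-j}+\Gamma_{j,-j}N_{-j,-j}=0,$$

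and both $\Gamma_{jj}$ and $N_{-j,-j}$ are invertible. So this rank also equals that of $N_{j,-j}$.

By (1), one row of $N_{j,-j}$ lists the edges out of $j$, and the other lists the edges into $j$. The two rows have disjoint supports. The rank is therefore $0$ for isolated vertices, $2$ for interior vertices, and $1$ otherwise.

For interior $j$, the column space of $\Sigma_{j,-j}$ is the plane spanned by $a_j,u_j$. Its normal vector $w$ is determined by $\Sigma$ up to scale, and has no zero entry by nondegeneracy. The equation $(\Sigma_{jj}-D_j)w=0$ then determines $D_j$, and hence $M_j$.

Finally, $M_j=W_j\Gamma_{jj}W_j^\top$, so its pseudoinverse satisfies $W_j^\top M_j^+W_j=\Gamma_{jj}^{-1}$. We have

$$\Gamma_{jj}^{-1}=\begin{pmatrix}0&1\\1&-\Phi_{jj}\end{pmatrix},\qquad \Gamma_{jk}=\begin{pmatrix}\Phi_{jk}&T_{jk}\\T_{kj}&0\end{pmatrix},\qquad T_{jk}T_{kj}=0 .$$

Multiplying out gives $\Sigma_{kj}M_j^+\Sigma_{jk}=W_k\Gamma_{kj}\Gamma_{jj}^{-1}\Gamma_{jk}W_k^\top=\Delta_{jk}$. ∎

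### A.3 Proof of Lemma 5.3

We can use $(a,u,D,\psi)$ as the parameters of a cluster, subject to the open conditions

$$D\succ0,\qquad \psi>u^\top D^{-1}u,\qquad 1+a^\top D^{-1}u\neq0 .$$

The original parameters are recovered smoothly from $R=(1+a^\top D^{-1}u)^{-1}$, $b=RD^{-1}u$ and $\operatorname{Var}\eta=R^2(\psi-u^\top D^{-1}u)$.

Let $Z$ be $L_s$ scaled to unit variance. For $i\in\{s,t\}$, put $v_i=\operatorname{Cov}(X_i,Z)$ and $\Omega_i=\operatorname{Cov}(X_i-v_iZ)$. The two residuals are uncorrelated with each other, with $Z$, and with all other clusters. So $\Sigma$ depends on clusters $s,t$ only through $(v_s,\Omega_s)$ and $(v_t,\Omega_t)$. The two roles produce these pairs as follows:

$$\text{source: }\ v=a+u,\quad \Omega=D-uu^\top;$$

$$\text{leaf: }\ v=\lambda a,\quad \Omega=D+\psi aa^\top+au^\top+ua^\top .$$

Consider the pair

$$v=(1,1,1)^\top,\qquad \Omega=\begin{pmatrix}96&-6&-8\\-6&91&-12\\-8&-12&84\end{pmatrix}.$$

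It is produced by a source with $\psi=1$, $u=(2,3,4)$ and $D=100\,\mathrm{Id}$. It is also produced by a leaf with $\lambda=1$, $\psi=2$, $u=-(2,6,8)$ and $D=\operatorname{diag}(98,101,98)$. Both choices are nondegenerate and satisfy the open conditions.

Both solutions extend continuously to a neighborhood $\mathcal O$ of this pair. For the source, use $u_i^2=-\Omega_{ij}\Omega_{ik}/\Omega_{jk}$, where $\{i,j,k\}=\{1,2,3\}$. For the leaf, keep $\lambda=1$ and $\psi=2$, and solve the nonsingular linear system $v_iu_j+v_ju_i=\Omega_{ij}-2v_iv_j$ for $i<j$. In both cases the diagonal of $\Omega$ then gives $D$.

The parameters on $G$ for which both pairs lie in $\mathcal O$ form a nonempty open set. On this set, realize $(v_t,\Omega_t)$ as the source with latent $Z$, and $(v_s,\Omega_s)$ as its leaf. Keep the other coefficients out of $Z$ unchanged. This gives the same $\Sigma$ with $s$ and $t$ exchanged. ∎

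### A.4 Proof of Proposition 5.4

Let $r_j\in\{1,2\}$ be the number of columns of $W_j$, and let $r=\sum_jr_j$. The proof of Theorem 2.2, with $S$ the set of all clusters, gives $M:=\Sigma-D=W\tilde\Gamma W^\top$. Here $W$ is block diagonal and $\tilde\Gamma$ is an invertible $r\times r$ matrix.

Each cluster has at least $2r_j+1$ indicators, and any $r_j$ of its rows in $W$ are independent. So for each indicator $i$ there are disjoint sets $I,J$ of size $r$, avoiding $i$, with $\Sigma_{IJ}=M_{IJ}$ invertible. Thus $r$ is the largest rank of a submatrix of $\Sigma$ with disjoint row and column sets.

For any such $I,J$, the fact that $M$ has rank $r$ gives $M_{ii}=\Sigma_{iJ}\Sigma_{IJ}^{-1}\Sigma_{Ii}$. So $\Sigma$ determines $M$.

The rows of $M$ satisfy the same linear relations as the rows of $W$. Their minimal dependent sets are exactly the subsets of size $r_j+1$ of a single cluster $j$. These sets determine the clusters, and $j\in F$ exactly when $r_j=2$. ∎
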